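\documentclass[11pt]{article}
\usepackage[a4paper, margin=27mm]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\textbf{Sharp identifiability of Gaussian-Grassmann factor analysis without conditional independence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many factors can be identified in Arai's norm-constrained factor analysis of $p_x$ continuous and $q$ binary variables.
Arai's identifiability theorem assumes that the binary variables are independent given the factors, and its proof needs fewer than $q$ factors.
We show that the exact range for that model is $k\le p_x+q-1$, where $k$ is the number of factors.
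We then remove conditional independence, letting the binary variables follow an unknown Grassmann distribution given the factors.
If $q\ge6$, the same range remains identifiable for almost every Grassmann matrix and for all loadings, with no sparsity assumption.
For arbitrary $p_x$ and $q$, we prove that the enlarged model is generically identifiable if and only if $k\le p_x+q-r_q$, where $r_2=r_5=2$, $r_3=r_4=3$, and $r_q=1$ otherwise.
The main step shows that the principal minors of a generic matrix of size at least six can be recovered after multiplication by arbitrary unknown Ising weights.
\end{abstract}

\section{Introduction}
Latent factors can serve as an explanation of data only if the distribution of the data determines their loadings.
For Gaussian observations, sufficient conditions go back to Anderson and Rubin~\cite{AR}, and Bekker and ten Berge~\cite{BtB} proved generic identifiability below the Ledermann bound.
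For data with both continuous and binary variables, Arai~\cite{Arai} constructed a factor analysis whose likelihood has a closed form, and required all rows of the dimensionless loading matrix to have equal norm.
Theorem~1 of Ref.~\cite{Arai} asserts that this model is identifiable when $k\le p_x+q$, where $k$, $p_x$ and $q$ count the factors, the continuous variables and the binary variables.
Its proof reads the common norm from the binary variables alone, and therefore covers $k<q$.
The purely continuous case, with $k<p_x$, is treated in Ref.~\cite{AraiPLS}.

That model uses only a small part of the Gaussian-Grassmann family~\cite{Arai2021,Arai2022}.
Its Grassmann matrix is diagonal, so that the factors must account for every association between binary variables.
This is restrictive when, for example, two mutations interact directly or several test items share a reading passage.
A known remedy is to add an Ising interaction to the conditional distribution~\cite{CLLY,NG}.
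An unrestricted Ising term can absorb all the interactions that the factors induce among the binary variables, and these works accordingly assume that it is sparse.

A general Grassmann matrix also contributes an interaction of either sign to every pair of variables.
In the absence of factors it defines a nonsymmetric determinantal point process, whose identification amounts to recovering a matrix from its principal minors~\cite{Loewy,CGGR,GL}.
Lin and Sturmfels~\cite{LS} studied the relations among these minors through cycle sums, and Hino and Yano~\cite{HY} expressed symmetric determinantal processes in log-linear coordinates.
We use both devices.
The results just cited do not settle our problem, because in the presence of factors each minor is observed only after multiplication by an unknown Ising weight.

We have two aims.
The first is to find the exact range of Arai's theorem, which is $k\le p_x+q-1$.
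This follows from a short monotonicity argument that extends the smallest-eigenvalue argument of Refs.~\cite{Arai,AraiPLS}.
The second and main aim is to remove conditional independence.
We prove that, from six binary variables on, the higher-order interactions generically separate the Grassmann matrix from the factors, so that no latent dimension is lost.
We also find the exact loss for every smaller number of binary variables.

Section~\ref{sec:fa} introduces the model and states the theorems.
Section~\ref{sec:examples} illustrates their scope with exact examples, and Sec.~\ref{sec:conclusion} concludes.
The appendices contain the derivation of the model and all proofs.

\section{Factor analysis for conditionally dependent mixed-type variables}\label{sec:fa}

\subsection{Summary of the model}
Let $\mathbf{x}\in\mathbb{R}^{p_x}$ and $\mathbf{y}\in\{0,1\}^q$ be observed, and let $\mathbf{z}\in\mathbb{R}^k$, $k\ge1$, be latent.
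Put $n=p_x+q\ge1$; either type of observed variable may be absent.
We write $S=\{j:y_j=1\}$, and $L_S$ for the principal submatrix of $L$ indexed by $S$, with $\det L_\emptyset=1$.
Let $\mathcal{P}_q$ be the set of real $q\times q$ matrices with unit diagonal and positive principal minors.
It is an open subset of $\mathbb{R}^{q(q-1)}$.

The parameter is $\theta=(\bm\mu,\Psi,W,\mathbf{b},G,L)$.
Here $\bm\mu\in\mathbb{R}^{p_x}$ and $\mathbf{b}\in\mathbb{R}^q$, the matrix $\Psi$ is positive diagonal, $W$ and $G$ are loading matrices of sizes $p_x\times k$ and $q\times k$, and $L\in\mathcal{P}_q$ is the normalized Grassmann matrix.
The rows of $G$ are denoted by $\mathbf{g}_j^\top$.
The conditional and prior distributions are
\begin{align}
p(\mathbf{x},\mathbf{y}\mid\mathbf{z})&=\mathcal{N}(\mathbf{x}\mid\bm\mu+W\mathbf{z},\Psi)\,
\frac{\det L_S\;e^{\mathbf{y}^\top(\mathbf{b}+G\mathbf{z})}}{\det[I+\diag(e^{\mathbf{b}+G\mathbf{z}})L]},\label{eq:cond}\\
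p(\mathbf{z})&=\sum_{\mathbf{y}}\pi(\mathbf{y})\,\mathcal{N}(\mathbf{z}\mid G^\top\mathbf{y},I),\qquad
\pi(\mathbf{y})\propto\det L_S\;e^{\mathbf{b}^\top\mathbf{y}+\frac12\mathbf{y}^\top GG^\top\mathbf{y}},\label{eq:prior}
\end{align}
where $\pi$ sums to one.
The observed variables then have the distribution
\begin{equation}
p(\mathbf{x},\mathbf{y})=\pi(\mathbf{y})\,\mathcal{N}(\mathbf{x}\mid\bm\mu+WG^\top\mathbf{y},\Sigma_x),\qquad\Sigma_x=\Psi+WW^\top.\label{eq:obs}
\end{equation}
Setting $L=I$ gives the model of Ref.~\cite{Arai}.
A general $L$ allows every Grassmann distribution in which all binary patterns have positive probability (Appendix~\ref{sec:derivation}).

\subsection{Norm constraint and equivalent parameters}
Following Ref.~\cite{Arai}, we require, except in Corollary~\ref{cor}, that
\begin{equation}
M\equiv[\Psi^{-1/2}W;\,G]=c\,\hat M,\qquad c\ge0,\label{eq:norm}
\end{equation}
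where the two blocks are stacked vertically and the rows of $\hat M$ are unit vectors.
The value of $c$ is unknown.

The distribution is unchanged by an orthogonal transformation of the factors, and it involves $L$ only through its principal minors.
We therefore call two parameters \emph{equivalent} if they have the same $\bm\mu$, $\Psi$, $\mathbf{b}$, $MM^\top$ and principal minors of $L$.
As in Ref.~\cite{Arai}, $MM^\top$ determines $M$ itself if $M^\top M$ is required to be diagonal with strictly decreasing positive entries and the sign of each column is fixed, for instance by a positive column sum.

The model is \emph{identifiable at} $\theta$ if every parameter with the same distribution is equivalent to $\theta$.
It is \emph{generically identifiable} if this holds at almost every $\theta$.
The measure is Lebesgue measure for $(\bm\mu,\Psi,\mathbf{b},c,L)$ and the uniform measure on the sphere for each row of $\hat M$.
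The competing parameter is never assumed to be generic.

\subsection{Identifiability}
Apart from case (d), the first theorem holds for all loadings, including rank-deficient ones.

\begin{theorem}\label{thm:1}
For each $m\ge6$ there is an open set $\mathcal{U}_m\subset\mathcal{P}_m$, whose complement in $\mathcal{P}_m$ has measure zero, with the following property.
Let $k\le p_x+q-1$, and let $\theta$ and $\theta'$ have the same distribution.
Then $\theta$ and $\theta'$ are equivalent in each of these cases.
\begin{itemize}
\item[(a)] $L=L'=I$.
\item[(b)] $q\ge6$ and $L\in\mathcal{U}_q$, while $L'$ is arbitrary.
\item[(c)] Each of $L$ and $L'$ is block diagonal for some partition of the binary variables, and every block has size one or belongs to some $\mathcal{U}_m$. The two partitions may differ.
\item[(d)] $\rank W=k$, while $L$ and $L'$ are arbitrary.
\end{itemize}
If $k\ge p_x+q$, every parameter shares its distribution with a continuum of inequivalent parameters having the same $L$.
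\end{theorem}

Case (a) is Arai's theorem in its exact range.
Case (b) extends it to dense conditional dependence, and case (c) to dependence within unknown groups.
Since zero columns can be appended to $M$, in these three cases the number of factors $\rank M$ is identified as well, provided it is less than $n$.

The second theorem settles generic identifiability for all dimensions.

\begin{theorem}\label{thm:2}
The model of Eqs.~\eqref{eq:obs} and \eqref{eq:norm}, with unknown $L\in\mathcal{P}_q$, is generically identifiable if and only if
\begin{equation}
k\le p_x+q-r_q,\qquad\text{where}\qquad
\begin{array}{c|ccccccc}
q&0&1&2&3&4&5&\ge6\\\hline
r_q&1&1&2&3&3&2&1
\end{array}.
\end{equation}
\end{theorem}

Counting parameters does not give this answer.
For $q=5$ and $k=n-1$ the count is satisfied, and a generic distribution comes from only finitely many equivalence classes, yet uniqueness fails on an open set.

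The separation of $L$ from the factors does not use the norm constraint, so other assumptions can be relaxed too.

\begin{corollary}\label{cor}
Let $q\ge6$ and $L\in\mathcal{U}_q$.
In each of the following models, with arbitrary competing $L'\in\mathcal{P}_q$, the distribution determines $\bm\mu$, $\Psi$, $\mathbf{b}$, the principal minors of $L$, and $[W;G]$ up to an orthogonal transformation of the factors.
\begin{itemize}
\item[(a)] $\Psi$ is any positive definite matrix, $W$ is unrestricted, the rows of $G$ have equal norm, and the true $G$ has rank $k<q$.
\item[(b)] $\Psi$ is diagonal, there is no norm constraint, $k<n$, $(n-k)^2>n+k$, and the true $[W;G]$ lies outside a null set.
\end{itemize}
\end{corollary}

In part (a), neither the continuous nor the binary variables are conditionally independent among themselves.
Part (b) carries the theorem of Bekker and ten Berge~\cite{BtB} over to the present model.
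Appendix~\ref{sec:proof} proves these statements, beginning with the part that concerns only the binary variables.

\section{Validation with exact examples}\label{sec:examples}

\subsection{As many factors as observed variables}
The endpoint $k=p_x+q$ is included in the statement of Theorem~1 of Ref.~\cite{Arai}, and it has to be removed.
Take $p_x=q=1$, $k=2$, $\mu=0$, $\Psi=1/(1+c^2)$, $b=-c^2/2$ and
\[
M=\frac1{\sqrt2}\begin{bmatrix}\omega_1&\omega_2\\\omega_1&-\omega_2\end{bmatrix},\qquad
(\omega_1^2,\omega_2^2,c^2)=(5,1,3)\ \text{ or }\ (11,5,8).
\]
Both choices satisfy all hypotheses of that theorem, and both give $p(x,y)=\frac12\mathcal{N}(x\mid y,1)$.

\subsection{Exceptional Grassmann matrices}
Some matrices must be excluded in Theorem~\ref{thm:1}(b), however large $q$ is.
For $0<\epsilon<1$ let $L_{ij}=\epsilon/(i-j+\epsilon)$.
Cauchy's determinant formula gives
\[
\det L_S=\prod_{\{i,j\}\subseteq S}\frac{(i-j)^2}{(i-j)^2-\epsilon^2},
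\]
which is an Ising weight.
By Lemma~\ref{lem:norm} below, when $k=n-1$ every parameter with this $L$ has the same distribution as a parameter with $L'=I$.
For the same reason, $L'$ cannot be left arbitrary in case (a).

\subsection{Dimensions of the HIV data}
The drug resistance data analyzed in Ref.~\cite{Arai} have $p_x=3$ and $q=8$.
The earlier proof covers seven factors under conditional independence.
Theorem~\ref{thm:1} covers ten, even with a generic Grassmann matrix, which adds $(q-1)^2=49$ effective parameters.
For the four factors selected in that analysis, Corollary~\ref{cor}(a) also permits arbitrary residual correlations among the three drug susceptibilities.

\section{Conclusions}\label{sec:conclusion}
We found the exact number of identifiable factors in norm-constrained Gaussian-Grassmann factor analysis, both with and without conditional independence.
With at least six binary variables, a generic Grassmann matrix costs no latent dimension.
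With two to five binary variables it costs one or two.

We have not described the exceptional matrices explicitly.
In particular, the generic statements do not decide the case of symmetric $L$, since these matrices form a null set.
The separation also relies on interactions of order three and higher, and we have not studied the sample size needed to estimate them.

\appendix

\section{Derivation of the factor analysis}\label{sec:derivation}

\subsection{The model with a general Grassmann matrix}
Consider the Gaussian-Grassmann distribution of $((\mathbf{x},\mathbf{z}),\mathbf{y})$ in Appendix~A of Ref.~\cite{Arai}, with $\mathbf{y}$ coupled only to $\mathbf{z}$, but without taking its parameter $\Lambda$ to be diagonal.
After an affine change of $\mathbf{z}$, the density is proportional to
\[
\det(\Lambda-I)_{S^c}\;e^{\mathbf{y}^\top(\mathbf{b}_0+G\mathbf{z})}\,\mathcal{N}(\mathbf{x}\mid\bm\mu+W\mathbf{z},\Psi)\,\mathcal{N}(\mathbf{z}\mid\mathbf{0},I)
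\]
for some vector $\mathbf{b}_0$.
All binary patterns have positive probability exactly when all principal minors of $\Lambda-I$ are positive.
By Jacobi's identity, $\det(\Lambda-I)_{S^c}=\det(\Lambda-I)\det[(\Lambda-I)^{-1}]_S$.
Writing $(\Lambda-I)^{-1}=\diag(e^{\mathbf{b}-\mathbf{b}_0})L$ with $L\in\mathcal{P}_q$, we obtain
\[
p(\mathbf{x},\mathbf{y},\mathbf{z})\propto\det L_S\;e^{\mathbf{y}^\top(\mathbf{b}+G\mathbf{z})}\,\mathcal{N}(\mathbf{x}\mid\bm\mu+W\mathbf{z},\Psi)\,\mathcal{N}(\mathbf{z}\mid\mathbf{0},I).
\]
The identity $\sum_S\det A_S=\det(I+A)$ gives Eq.~\eqref{eq:cond}, and completing the square in $\mathbf{z}$ gives Eqs.~\eqref{eq:prior} and \eqref{eq:obs}.

\subsection{Parameters with the same distribution}
A \emph{shift} is a real symmetric $q\times q$ matrix $T$ with zero diagonal.
We say that $T$ \emph{takes $L$ to $L'$} if
\begin{equation}
\det L'_S=\det L_S\prod_{\{i,j\}\subseteq S}e^{T_{ij}}\qquad\text{for all }S.\label{eq:shift}
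\end{equation}

\begin{lemma}\label{lem:same}
For arbitrary loadings and positive definite $\Psi,\Psi'$, the parameters $\theta$ and $\theta'$ have the same distribution if and only if they have the same $\bm\mu$, $\Sigma_x$, $WG^\top$ and $(b_j+\frac12\|\mathbf{g}_j\|^2)_j$, and the shift with entries $T_{ij}=[GG^\top-G'G'^\top]_{ij}$, $i\ne j$, takes $L$ to $L'$.
\end{lemma}
\begin{proof}
The conditional distributions of $\mathbf{x}$ given $\mathbf{y}$ determine, and are determined by, $\bm\mu$, $\Sigma_x$ and $WG^\top$.
The distribution of $\mathbf{y}$ is specified by the ratios $\pi(\mathbf{y})/\pi(\mathbf{0})$.
For $S=\{j\}$ the ratio is $\exp(b_j+\frac12\|\mathbf{g}_j\|^2)$.
Once these agree, equality of the other ratios is Eq.~\eqref{eq:shift}.
\end{proof}

\section{Proof of identifiability}\label{sec:proof}
The real sets whose dimensions we compute are definable in the real field with exponentiation, which is o-minimal~\cite{Wilkie}.
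We use the following standard facts~\cite{vdD}.
A definable set is measurable, and it is null if and only if it has empty interior, or equivalently less than full dimension.
It has positive dimension if it is infinite, and its closure has the same dimension.
Definable maps do not increase dimension, and if all fibers of a definable surjection have dimension $d$, the dimensions of its source and target differ by $d$.
We also use semialgebraic choice~\cite{BCR}: if a semialgebraic condition on $(L,L')$ has a solution $L'$ for all $L$ in a set of positive measure, then a solution can be chosen analytically in $L$ on some nonempty open set.
Equation~\eqref{eq:shift} is polynomial in $L$, $L'$ and the numbers $e^{T_{ij}}$, so this applies to it.

\subsection{Identifiability for binary variables}
Let $\mathcal{T}(L)$ be the set of shifts that take $L$ to some $L'\in\mathcal{P}_q$, and let $Z_T=\{L\in\mathcal{P}_q:T\in\mathcal{T}(L)\}$.

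\begin{proposition}\label{prop}
\leavevmode
\begin{itemize}
\item[(i)] If $q\ge4$ and $T\ne0$, then $Z_T$ has codimension at least one.
\item[(ii)] If $q\ge4$ and $T_{ij}\ne0$ for all $i\ne j$, then $Z_T$ has codimension at least two.
\item[(iii)] If $q=5$, then $\mathcal{T}(L)$ is finite for almost all $L$, but $\mathcal{T}(L)\ne\{0\}$ on a nonempty open set.
\item[(iv)] If $q\ge6$, then $\mathcal{T}(L)=\{0\}$ on an open set $\mathcal{U}_q$ with null complement in $\mathcal{P}_q$.
\end{itemize}
\end{proposition}

We prove (i), (iii), (iv) and (ii) in this order.
The loadings play no role in this subsection, and letters such as $b$ and $c$ denote new scalars.
Define
\[
\rho_{ij}=L_{ij}L_{ji},\qquad
\kappa_S(L)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}\log\det L_B,\qquad
\kappa=(\kappa_S)_{|S|\ge3}.
\]
Thus $\kappa_{ij}=\log(1-\rho_{ij})$.
By M\"obius inversion, $T$ takes $L$ to $L'$ if and only if
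\begin{equation}
\kappa(L')=\kappa(L)\quad\text{and}\quad 1-\rho'_{ij}=e^{T_{ij}}(1-\rho_{ij})\ \text{ for all }i\ne j.\label{eq:kappa}
\end{equation}

Let $\mathcal{X}_q$ be the image of $L\mapsto(\kappa_S(L))_{|S|\ge2}$.
This map is invariant under diagonal similarity, whose generic orbits have dimension $q-1$.
Its differential therefore has rank at most $(q-1)^2$ on a dense set, and hence everywhere.
On the slice $L_{12}=\dots=L_{1q}=1$, the minors determine $L_{j1}$, $L_{ij}L_{ji}$ and $L_{ij}L_{j1}+L_{ji}L_{i1}$, which generically leave finitely many choices for the $(q-1)^2$ free entries.
This gives the known value~\cite{LS}
\begin{equation}
\dim\mathcal{X}_q=(q-1)^2.\label{eq:dimX}
\end{equation}

\begin{lemma}\label{lem:local}
Let $q\ge4$, and let $L\mapsto L'\in\mathcal{P}_q$ be analytic on a nonempty open subset of $\mathcal{P}_q$, with $\kappa(L')=\kappa(L)$.
Suppose that each $\rho'_{ij}$ is nonzero and is a function of $\rho_{ij}$ alone.
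Then, on a nonempty open subset, $\rho'_{ij}=\rho_{ij}$ for all $i\ne j$.
\end{lemma}
\begin{proof}
Put $\phi_{ij}=\frac12\log|L_{ij}/L_{ji}|$ and $\phi_{ijl}=\phi_{ij}+\phi_{jl}+\phi_{li}$.
Shrink the domain to a box in the coordinates $(\rho_{ij},\phi_{ij})_{i<j}$ on which the entries of $L$ and $L'$ are nonzero and have constant signs.
For the triple $\{1,2,3\}$, denote the three values $\rho_{ij}$ by $\rho_1,\rho_2,\rho_3$.
Then
\begin{equation}
e^{\kappa_{123}}=\frac{1-\rho_1-\rho_2-\rho_3+\alpha e^{\phi_{123}}+\beta e^{-\phi_{123}}}{(1-\rho_1)(1-\rho_2)(1-\rho_3)},\label{eq:triple}
\end{equation}
where $\alpha$ and $\beta$ equal $|\rho_1\rho_2\rho_3|^{1/2}$ up to fixed signs.
The same formula holds with primes, and the left sides agree.
Given $\rho_1,\rho_2,\rho_3$ and $\phi_{123}$, this leaves at most two values for $\phi'_{123}$.
The subset of the box on which these four quantities are fixed is convex, so by continuity $\phi'_{123}$ is a function of them alone.
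The same is true for every triple.

Apply $\partial^2/\partial\phi_{12}\partial\phi_{23}$ to the identity
\[
\phi'_{123}=\phi'_{124}+\phi'_{234}+\phi'_{314}.
\]
No term on the right depends on both variables.
Hence, for fixed $\rho_1,\rho_2,\rho_3$, the function $\phi'_{123}$ is affine in $\phi_{123}$.
Its slope is nonzero because Eq.~\eqref{eq:triple} is not constant in $\phi_{123}$.
Exponentials with distinct exponents are linearly independent, so the constant terms in Eq.~\eqref{eq:triple} and its primed version agree.
With $w_i=(1+\rho_i)/(1-\rho_i)$, the constant term is $\frac14(2+w_1+w_2+w_3-w_1w_2w_3)$.
Therefore
\[
w'_1w'_2w'_3-w'_1-w'_2-w'_3=w_1w_2w_3-w_1-w_2-w_3,
\]
where $w'_i$ is a function of $w_i$ alone.
Differentiating once in each variable gives $\prod_i dw'_i/dw_i=1$.
Thus $w'_i=\alpha_iw_i+\beta_i$ with constants $\alpha_i\ne0$ and $\beta_i$.
The quadratic terms give $\beta_i=0$, and the linear terms then give $\alpha_i=1$.
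The argument applies to any triple.
\end{proof}

If $Z_T$ had positive measure, we could choose $L'$ analytically on an open set, with $\rho'_{ij}=1-e^{T_{ij}}(1-\rho_{ij})\ne0$.
Lemma~\ref{lem:local} would give $T=0$.
This proves (i).

For $q=5$ the vector $\kappa$ has $10+5+1=16$ components, which is also the dimension of $\mathcal{X}_5$.

\begin{lemma}\label{lem:five}
Let $q=5$.
The differential of $\kappa$ has rank $16$ almost everywhere, and $\mathcal{T}(L)\ne\{0\}$ on a nonempty open set.
\end{lemma}
\begin{proof}
For a matrix $A$ with zero diagonal, let $H_S(A)$ be its cycle sum~\cite{LS}: the sum, over directed cycles visiting each element of $S$ once, of the product of the entries along the cycle.
Put $H=(H_S)_{|S|\ge3}$.
Expand $\log\det(I+\epsilon A_B)=\sum_{m\ge1}(-1)^{m-1}\epsilon^m\operatorname{tr}(A_B^m)/m$.
The alternating sum defining $\kappa_S$ keeps exactly the closed walks that visit all of $S$.
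Hence
\[
F_S(\epsilon,A)=(-1)^{|S|-1}\epsilon^{-|S|}\kappa_S(I+\epsilon A)
\]
is analytic near $\epsilon=0$, and $F(0,A)=H(A)$.

Index the variables by $\mathbb{Z}/5$.
Let $A(a,b,c,d)$ be the circulant matrix with $A_{i,i+j}=a,b,c,d$ for $j=1,2,3,4$.
Up to rotation of the indices, its cycle sums are
\begin{align}
H_{012}&=a^2c+bd^2,\qquad H_{024}=ab^2+c^2d,\notag\\
H_{1234}&=a^3b+b^3d+cd^3+ac^3+2abcd,\label{eq:circ}\\
H_{01234}&=a^5+b^5+c^5+d^5+5(a^2b^2d+b^2cd^2+ac^2d^2+a^2bc^2).\notag
\end{align}
In the last line, the $24$ cycles are the four of constant step and the five rotations of each of the step sequences $11242$, $22434$, $44313$ and $33121$.

\emph{Rank.}
The complexified differential of $H$ at $A(a,b,0,0)$ commutes with rotation, so it splits according to the fifth roots of unity $\omega$.
For the perturbation $\delta A_{i,i+j}=\gamma_j\omega^i$, the changes of $H_{012}$, $H_{024}$ and $H_{1234}$ are obtained by applying
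\[
\begin{bmatrix}
0&0&a^2\omega^2&0\\
b^2\omega^4&ab(1+\omega^2)&0&0\\
a^2b(\omega+\omega^2+\omega^3)&a^3\omega^4&0&b^3\omega^3
\end{bmatrix}
\]
to $(\gamma_1,\dots,\gamma_4)^\top$.
Indeed, only the cycles $(012)$, $(024)$, $(1234)$ and $(1324)$ contribute, since the others contain at least two zero entries.
This matrix has rank three if $ab\ne0$.
For $\omega=1$ there is a fourth row $5(a^4,b^4,0,a^2b^2)$, coming from $H_{01234}$, and the resulting determinant is $\pm5a^2b^4(3a^5+b^5)$.
Thus $dH$ has rank $4\cdot3+4=16$ at $A(a,b,0,0)$ whenever
\begin{equation}
ab\,(3a^5+b^5)\ne0.\label{eq:regular}
\end{equation}
It follows that $d\kappa$ has rank $16$ at $I+\epsilon A(a,b,0,0)$ for small $\epsilon\ne0$.
Its entries are rational functions, so it has rank $16$ almost everywhere.

\emph{A second solution.}
Let $u=2^{-1/5}$, $s>0$, $h=\frac12+s+\frac14s^2$ and $A_1=A(1,-su^2,su^4,u)$.
By Eq.~\eqref{eq:circ}, the four cycle sums of $A_1$ are
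\[
0,\qquad\tfrac32s^2u^4,\qquad-su^2h,\qquad\tfrac32+\tfrac{15}4s^2-\tfrac3{16}s^5.
\]
Let $A_0=A(a,b,0,0)$, where $a$ and $b$ are the real numbers with $a^5=\frac23h^2$ and $b^5=-\frac{27}{32}s^5/h$.
Its cycle sums are $0$, $ab^2$, $a^3b$ and $a^5+b^5$.
Taking fifth powers shows that the first three agree with those of $A_1$.
The difference of the fourth ones,
\[
\tfrac32+\tfrac{15}4s^2-\tfrac3{16}s^5-\tfrac23h^2+\tfrac{27}{32}s^5/h,
\]
tends to $4/3$ as $s\to0$ and to $-\infty$ as $s\to\infty$.
We can therefore fix $s>0$ with $H(A_0)=H(A_1)$.
The inequality of arithmetic and geometric means gives $h>s+s^2/8+s^2/8\ge3(s^5/64)^{1/3}$.
Hence $3a^5+b^5=\frac2h(h^3-\frac{27}{64}s^5)>0$, and Eq.~\eqref{eq:regular} holds at $A_0$.

By the implicit function theorem, for every $(\epsilon,A)$ near $(0,A_1)$ there is $A'$ near $A_0$ with $F(\epsilon,A')=F(\epsilon,A)$.
The product $A_{01}A_{10}$ is near $u$, whereas $A'_{01}A'_{10}$ is near zero.
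Fix a small $\epsilon\ne0$.
By Eq.~\eqref{eq:kappa}, a nonzero shift takes $I+\epsilon A$ to $I+\epsilon A'$ for all $A$ in an open set.
\end{proof}

Consider the projection $\mathcal{X}_5\to\mathbb{R}^{16}$ that discards the $\kappa_{ij}$.
By Eq.~\eqref{eq:dimX}, the points with infinite fiber form a set of dimension at most $15$.
Its preimage under $\kappa$ is null by Lemma~\ref{lem:five}, and $\mathcal{T}(L)$ is finite outside this preimage.
This proves (iii).

A sixth variable removes the finite ambiguity, because the solutions on different five-element subsets must agree.

\begin{lemma}\label{lem:six}
If $q=6$, then $\mathcal{T}(L)=\{0\}$ for almost all $L$.
\end{lemma}
\begin{proof}
Otherwise there is an analytic map $L\mapsto L'$ on a connected open set such that $\kappa(L')=\kappa(L)$ and $(\rho'_{ij})\ne(\rho_{ij})$ at every point.
By Lemma~\ref{lem:five}, we may assume that $d\kappa$ has rank $16$ at $L_B$ for every five-element set $B$.
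Since $\kappa(L'_B)=\kappa(L_B)$, the chain rule shows that $d\kappa$ has rank $16$ at $L'_B$ too.
The differentials of all $\kappa_S$ with $S\subseteq B$ and $|S|\ge2$ span a space of dimension at most $16$.
So, for $i,j\in B$, the differential $d\rho_{ij}$ at $L'_B$ is a linear combination of the $d\kappa_S$ with $S\subseteq B$ and $|S|\ge3$.
Pulling back to $L$, we obtain
\[
d\rho'_{ij}\in\spn\{d\kappa_S(L):S\subseteq B,\ |S|\ge3\}.
\]
Thus $\rho'_{ij}$ has zero derivative along diagonal similarities and with respect to every entry outside $L_B$.
Each off-diagonal entry other than $L_{ij}$ and $L_{ji}$ lies outside $L_B$ for some $B$ containing $i$ and $j$.
Locally, therefore, $\rho'_{ij}$ depends only on $(L_{ij},L_{ji})$, and by the similarity invariance only on $\rho_{ij}$.

No entry $L'_{ij}$ vanishes identically.
If one did, $L'_B$ would stay in a coordinate hyperplane for $B\ni i,j$.
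This hyperplane has dimension $19$ and its generic similarity orbits have dimension four, so the restriction of $\kappa$ to it has rank at most $15$.
That contradicts $\kappa(L'_B)=\kappa(L_B)$.
After shrinking the domain, Lemma~\ref{lem:local} applies and gives $(\rho'_{ij})=(\rho_{ij})$, a contradiction.
\end{proof}

If $T\in\mathcal{T}(L)$, then $T_B\in\mathcal{T}(L_B)$ for every subset $B$.
Applying Lemma~\ref{lem:six} to all six-element subsets shows that $\{L:\mathcal{T}(L)\ne\{0\}\}$ is null for every $q\ge6$.
This set is semialgebraic, so its closure is null too.
Taking $\mathcal{U}_q$ to be the complement of the closure proves (iv).

Restriction to a four-element subset likewise reduces (ii) to the next lemma.

\begin{lemma}\label{lem:four}
If $q=4$ and $T_{ij}\ne0$ for all $i\ne j$, then $\dim Z_T\le10$.
\end{lemma}
\begin{proof}
\emph{Step 1: signs.}
The principal pivot transform~\cite{Tsat}
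\[
L=\begin{bmatrix}1&\mathbf{u}^\top\\\mathbf{v}&C\end{bmatrix}\longmapsto
\begin{bmatrix}1&-\mathbf{u}^\top\\\mathbf{v}&C-\mathbf{v}\mathbf{u}^\top\end{bmatrix}
\]
replaces $\det L_S$ by $\det L_{S\triangle\{1\}}$, by the Schur complement formula.
Followed by rescaling the rows to unit diagonal, it is a rational involution of $\mathcal{P}_4$.
Its effect on Eq.~\eqref{eq:shift} is to replace $y_1$ by $1-y_1$ in $\sum_{i<j}T_{ij}y_iy_j$ and to discard the linear terms.
It therefore maps $Z_T$ onto $Z_{T^*}$, where $T^*$ has the signs of the first row and column reversed.
So we may replace $T_{ij}$ by $s_is_jT_{ij}$ for any signs $s_i$.

Call $i,j$ twins of sign $\sigma\in\{1,-1\}$ if $T_{il}=\sigma T_{jl}$ for both other indices $l$.
The replacement above multiplies $\sigma$ by $s_is_j$.
Choose a spanning forest of the graph of twins, and make the signs of its edges positive.
A twin pair $i,j$ outside the forest is joined by a path $i,m,j$ or $i,m,l,j$ in it.
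In the first case $T_{il}=T_{ml}=T_{jl}$ for the fourth index $l$.
In the second case $T_{im}=T_{il}=T_{ml}=T_{jm}$.
As these entries are nonzero, no twins have negative sign.
With $\tau_{ij}=e^{T_{ij}}$, we thus have, under every relabeling of the indices,
\begin{equation}
(\tau_{13}\tau_{23},\,\tau_{14}\tau_{24})\ne(1,1),\qquad\tau_{34}\ne1.\label{eq:signs}
\end{equation}

\emph{Step 2: reduction to a determinant.}
Let $Z\supseteq Z_T$ be the set of complex matrices $L$ with unit diagonal for which Eq.~\eqref{eq:shift} has a complex solution $L'$.
It is constructible, and it suffices to show that its complex dimension is at most $10$.
Suppose not.
Then $Z$ contains a dense Zariski open part of an irreducible hypersurface.
After relabeling, the equation of this hypersurface involves $\xi=L_{12}$.
Let $\eta=L_{21}$, and let $E$ denote the other ten off-diagonal entries.
The hypersurface projects dominantly to $(\eta,E)$.
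So for generic $E$, infinitely many pairs $(\xi,\eta)$ give points of $Z$.

For $E$ with nonzero entries put
\[
\rho=\rho_{34},\qquad\lambda=\frac{L_{24}}{L_{23}L_{34}},\qquad\nu=\frac{L_{31}}{L_{34}L_{41}}.
\]
Together with $\rho_{13},\rho_{14},\rho_{23},\rho_{24}$, these are free nonzero coordinates for $E$ modulo diagonal similarity, as one sees by normalizing $L_{23}=L_{34}=L_{31}=1$.
We have
\begin{align}
\det L_{234}&=1-\rho-\rho_{23}(1-\rho\lambda)-\rho_{24}(1-1/\lambda),\label{eq:234}\\
\det L_{134}&=1-\rho-\rho_{14}(1-\rho\nu)-\rho_{13}(1-1/\nu).\label{eq:134}
\end{align}
Call $E'$ compatible with $E$ if Eq.~\eqref{eq:shift} holds for all subsets of $\{1,3,4\}$ and of $\{2,3,4\}$.
For generic $E$, compatibility fixes five nonzero values $\rho'_{ij}=1-\tau_{ij}(1-\rho_{ij})$.
By Eqs.~\eqref{eq:234} and \eqref{eq:134}, it then leaves at most two values for each of $\lambda'$ and $\nu'$.
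Hence, after diagonal similarities, one fixed compatible $E'$ serves for infinitely many $(\xi,\eta)$.

The four remaining minors form the vector
\[
Q_E(\xi,\eta)=(\det L_{12},\det L_{123},\det L_{124},\det L_{1234})=Q_E(0,0)-\xi\eta P+\xi U+\eta V,
\]
where subscripts inside the determinants denote index sets.
Expanding the determinants gives $P=(1,1,1,1-\rho)$ and $U=L_{23}L_{34}L_{41}\,u(\rho,\lambda,\nu)$, with
\[
u(\rho,\lambda,\nu)=(0,\ \nu,\ \lambda,\ \nu+\lambda-1-\rho\lambda\nu).
\]
The vector $V$ is obtained from $U$ by transposing $E$.
The middle entries of $U$ and $V$ are $(L_{23}L_{31},L_{24}L_{41})$ and $(L_{32}L_{13},L_{42}L_{14})$.
So for generic $E$ the vectors $P,U,V$ are independent and $Q_E$ is injective.
The remaining equations in \eqref{eq:shift} read $Q_{E'}(\xi',\eta')=\Gamma Q_E(\xi,\eta)$, where
\[
\Gamma=\tau_{12}\diag(1,\ \tau_{13}\tau_{23},\ \tau_{14}\tau_{24},\ \tau_{13}\tau_{23}\tau_{14}\tau_{24}\tau_{34}).
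\]
Thus the complex constructible set $\Gamma Q_E(\mathbb{C}^2)\cap Q_{E'}(\mathbb{C}^2)$ is infinite, and therefore unbounded.

Every limiting direction at infinity of $Q_E(\mathbb{C}^2)$ lies in $\spn(P,U)\cup\spn(P,V)$, because $|\xi||\eta|/\|(\xi\eta,\xi,\eta)\|^2\to0$ as the norm tends to infinity.
The same holds for $E'$.
This includes the case where $P',U',V'$ are dependent, since their span is then $\spn(P',U')$.
Consequently,
\begin{equation}
\det[\Gamma P,\Gamma X,P',X']=0\quad\text{for some }X\in\{U,V\},\ X'\in\{U',V'\}.\label{eq:meet}
\end{equation}
Transposing either $E$ or $E'$ preserves compatibility.
To contradict Eq.~\eqref{eq:meet}, it therefore suffices to show that, for generic $E$ and every compatible $E'$,
\[
\delta(\lambda',\nu')\equiv\det[\Gamma P,\ \Gamma u(\rho,\lambda,\nu),\ P',\ u(\rho',\lambda',\nu')]\ne0.
\]

\emph{Step 3: the determinant is nonzero.}
Fix generic $(\rho,\lambda,\nu)$; this also fixes $\rho'$ and $P'$.
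The vector $\Gamma P-\tau_{12}P'$ has first entry zero.
By Eq.~\eqref{eq:signs}, its middle entries are constants that are not both zero.
It is therefore independent of $\Gamma u(\rho,\lambda,\nu)$, so the first three columns of $\delta$ are independent.
As $\lambda'$ and $\nu'$ vary freely, the fourth column spans $\{0\}\times\mathbb{C}^3$, which together with $P'$ spans $\mathbb{C}^4$.
Hence $\delta$ is a nonzero polynomial in $(\lambda',\nu')$.

We claim that any fixed nonzero value of $\lambda'$ is compatible only with pairs $(\rho_{23},\rho_{24})$ in a proper affine subspace.
By Eq.~\eqref{eq:234}, the condition for $S=\{2,3,4\}$ is affine in this pair.
If it held identically, comparing the two slopes would give
\[
1-\rho'\lambda'=\alpha(1-\rho\lambda),\qquad1-1/\lambda'=\beta(1-1/\lambda),
\]
with $\alpha=\tau_{24}\tau_{34}$ and $\beta=\tau_{23}\tau_{34}$.
Eliminating $\lambda'$ yields
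\[
1-\tau_{34}(1-\rho)=(1-\alpha+\alpha\rho\lambda)(1-\beta+\beta/\lambda).
\]
This can hold at generic $(\rho,\lambda)$ only if it is an identity.
The coefficients of $\lambda$ and $1/\lambda$ then force $\alpha=\beta=1$, and so $\tau_{34}=1$, contrary to Eq.~\eqref{eq:signs}.
The claim follows.
By Eq.~\eqref{eq:134}, the same claim holds for $\nu'$ and $(\rho_{13},\rho_{14})$.

For generic $(\rho_{13},\rho_{14})$, the at most two compatible values of $\nu'$ thus avoid the finitely many values at which $\delta(\cdot,\nu')$ vanishes identically.
For generic $(\rho_{23},\rho_{24})$, the compatible values of $\lambda'$ then avoid the finitely many roots of these polynomials.
By Fubini's theorem, the constructible set of $E$ admitting a compatible $E'$ with $\delta=0$ is null.
It is therefore not Zariski dense, as required.
\end{proof}

All four parts of Proposition~\ref{prop} are now established.

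\subsection{Identifiability for mixed continuous and binary variables}
Put $t=c^2$, and let $\Delta=(1+t)\Psi$ be the diagonal part of $\Sigma_x$.
Let $R=\Delta^{-1/2}\Sigma_x\Delta^{-1/2}$, and define
\[
D(t)=\begin{bmatrix}\frac t{1+t}I_{p_x}&O\\O&tI_q\end{bmatrix},\qquad
N=[\Delta^{-1/2}W;\,G]=D(t)^{1/2}\hat M,\qquad K=NN^\top-D(t).
\]
The matrix $K$ has zero diagonal.
Its continuous block is $R-I$ and its mixed block is $\Delta^{-1/2}WG^\top$.
For a shift $T$, let $\tilde T$ be the $n\times n$ matrix with $T$ in the binary block and zeros elsewhere.
By Lemma~\ref{lem:same}, two parameters have the same distribution if and only if, for some shift $T$,
\begin{equation}
\bm\mu'=\bm\mu,\quad\Delta'=\Delta,\quad\mathbf{b}'+\tfrac{t'}2\mathbf{1}=\mathbf{b}+\tfrac t2\mathbf{1},\quad K'=K-\tilde T,\quad T\text{ takes }L\text{ to }L'.\label{eq:fiber}
\end{equation}
In particular, identifiability at $\theta$ depends only on $(t,\hat M,L)$.

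\begin{lemma}\label{lem:norm}
\leavevmode
\begin{itemize}
\item[(i)] If two parameters satisfy $K_B=K'_B$ for a set $B$ of more than $k$ variables, then $t=t'$.
\item[(ii)] For every $\theta$ and every shift $T$, there is $t'\ge0$ such that $K-\tilde T+D(t')$ is positive semidefinite and singular.
\item[(iii)] Suppose that $T$ takes $L$ to $L'$, and that $K-\tilde T+D(t')$ is positive semidefinite of rank at most $k$ for some $t'\ge0$. Then a parameter with these $t'$ and $L'$ has the same distribution as $\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) If $t'>t$, then $(N'N'^\top)_B=(NN^\top)_B+(D(t')-D(t))_B$ is positive definite, although its rank is at most $k$.
The case $t>t'$ is symmetric.

(ii) At $t'=0$ the trace is zero, so the smallest eigenvalue is at most zero.
As $t'\to\infty$, the continuous block $R-I/(1+t')$ tends to the positive definite matrix $R$, and its Schur complement is $t'I+O(1)$.
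The smallest eigenvalue is thus eventually positive, and by continuity it vanishes somewhere.

(iii) Factor the matrix as $N'N'^\top$ with $N'=[N'_x;G']$ of size $n\times k$.
Set $\Psi'=\Delta/(1+t')$ and $W'=\Delta^{1/2}N'_x$.
Then Eq.~\eqref{eq:norm} holds with $c'^2=t'$, and $\bm\mu'$ and $\mathbf{b}'$ can be read from Eq.~\eqref{eq:fiber}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Let $k<n$, and let $T$ be the shift in Eq.~\eqref{eq:fiber}.
If $T=0$, then $L$ and $L'$ have the same principal minors, and $t=t'$ by Lemma~\ref{lem:norm}(i).
Hence $\Psi$, $\mathbf{b}$, $NN^\top$ and $MM^\top$ agree, and the parameters are equivalent.
So it suffices to show $T=0$.

In case (a) this follows from Eq.~\eqref{eq:kappa}, and in case (b) from Proposition~\ref{prop}(iv).
In case (c), if distinct $i$ and $j$ lie in one block $B$ of $L$, then $T_B\in\mathcal{T}(L_B)=\{0\}$.
If they lie in one block of $L'$, the same reasoning applies to $-T$.
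Otherwise $\rho_{ij}=\rho'_{ij}=0$, and again $T_{ij}=0$.

In case (d) we may assume $q\ge1$.
The matrices $K$ and $K'$ agree on the set formed by the continuous variables and one binary variable.
It has $p_x+1>k$ elements, so $t=t'$.
Then $W'W'^\top=WW^\top$, and $W'=WO$ for an orthogonal matrix $O$.
Since $W$ has full column rank, $W'G'^\top=WG^\top$ gives $G'=GO$, and $T=0$.

Finally, let $k\ge n$.
For every $t'>t$ the matrix $K+D(t')$ is positive definite, so Lemma~\ref{lem:norm}(iii) applies with $T=0$ and $L'=L$.
Different values of $t'$ give inequivalent parameters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Put $r=n-k$.
By Theorem~\ref{thm:1}, we may assume $r\ge1$.

\emph{Necessity for $q=2,3,4$.}
By Lemma~\ref{lem:norm}(i), $K$ determines $t$, and for $t>0$ it determines $\hat M$ up to an orthogonal transformation.
The set of matrices $K$ therefore has dimension
\[
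d_K=1+n(k-1)-\binom k2=\binom n2+1-\binom{r+1}2.
\]
By Eq.~\eqref{eq:dimX}, the map $(t,\hat M,L)\mapsto(K,(\kappa_S)_{|S|\ge2})$ has rank $d_K+(q-1)^2$ on a nonempty open set.
If the model is generically identifiable, the identifiable points contain a dense open set, so their image has this dimension.

Now add each $\kappa_{ij}$ to the corresponding entry of the binary block of $K$, and retain only the resulting matrix and $\kappa$.
By Eqs.~\eqref{eq:kappa} and \eqref{eq:fiber}, two points with the same result give the same distribution for suitable $\bm\mu$, $\Delta$ and $\mathbf{b}$.
This operation is thus injective on the image of the identifiable points.
Its target has dimension $\binom n2+2^q-1-q-\binom q2$.
Consequently,
\[
\binom{r+1}2-1\ \ge\ (q-1)^2-\Bigl[2^q-1-q-\binom q2\Bigr].
\]
The right side equals $1,3,4$ for $q=2,3,4$, which forces $r\ge2,3,3$, respectively.

\emph{Necessity for $q=5$.}
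Let $r=1$.
By Proposition~\ref{prop}(iii), every $L$ in a nonempty open set admits a nonzero shift.
By Lemma~\ref{lem:norm}(ii) and (iii), the model is not identifiable at any parameter with such an $L$.

\emph{Sufficiency.}
Let $r\ge r_q$.
Theorem~\ref{thm:1}(a) covers $q\le1$, and Theorem~\ref{thm:1}(b) covers $q\ge6$.
If $k\le p_x$, then $\rank W=k$ almost everywhere and Theorem~\ref{thm:1}(d) applies.
This covers $q=2,3$, and two cases remain.
In both, it suffices to exclude $T\ne0$ in Eq.~\eqref{eq:fiber} for almost all $(t,\hat M,L)$.

\emph{Case 1: $q\in\{4,5\}$ and $k=p_x+1$.}
For fixed $(t,\hat M)$, let $\mathcal{S}$ be the set of shifts $T$ such that $K-\tilde T+D(t')$ is positive semidefinite of rank at most $k$ for some $t'\ge0$.

For almost all $(t,\hat M)$, the continuous block $R-I/(1+t')$ of any such matrix is invertible.
There is nothing to check if $p_x=0$.
Otherwise, if the block is singular, its kernel is the eigenspace of the smallest eigenvalue of $R$.
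Positive semidefiniteness then forces $\mathbf{v}^\top\Delta^{-1/2}W\mathbf{g}_1=0$ for every $\mathbf{v}$ in that eigenspace.
Given $t>0$ and $W$ of full row rank, this fails for almost every direction of $\mathbf{g}_1$.

Fix such a pair $(t,\hat M)$.
The Schur complement of the continuous block is positive semidefinite of rank at most one, and its diagonal is determined by $t'$.
For each $t'$ there are finitely many such matrices, and each of them determines $T$.
Hence $\dim\mathcal{S}\le1$.
If $T\in\mathcal{S}$ has $T_{ij}=0$ for some $i\ne j$, apply Lemma~\ref{lem:norm}(i) to the continuous variables together with $i$ and $j$.
This gives $t'=t$, so there are only finitely many such $T$.
By Proposition~\ref{prop}(i) and (ii), the union of the sets $Z_T$ over $T\in\mathcal{S}\setminus\{0\}$ has codimension at least one.
Fubini's theorem finishes this case.

\emph{Case 2: $q=5$ and $p_x+2\le k\le n-2$.}
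For almost all $L$, the set $\mathcal{T}(L)$ is finite.
By Fubini's theorem, it suffices to fix $T\ne0$ and show that, for almost all $(t,\hat M)$, the matrix $K-\tilde T$ is not of the form $K'$.

Since $k\ge2$, the pairs $(t,\hat M)$ with $t>0$ form a connected analytic manifold, on which $K$ is an analytic semialgebraic map.
Let $\mathcal{V}$ be the real Zariski closure of its image.
It is irreducible, contains the value $K=0$ taken at $t=0$, and has dimension equal to the generic rank of the map.
Suppose that $K-\tilde T\in\mathcal{V}$ on a set of positive measure.
By analyticity this holds everywhere, and so $\mathcal{V}-\tilde T\subseteq\mathcal{V}$.
Iterating, we see that a polynomial vanishing on $\mathcal{V}$ vanishes at $K-m\tilde T$ for all integers $m\ge0$, and hence for all real $m$.
Thus $\tilde T$ is tangent to $\mathcal{V}$ at each nonsingular point.

On a dense set of $(t,\hat M)$, the point $K$ is nonsingular and the differential of the map is onto the tangent space.
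There we can write
\[
\tilde T=\dot NN^\top+N\dot N^\top-\dot t\,\frac{dD}{dt}
\]
for some $\dot N$ and $\dot t$.
So, on $\ker N^\top$, the quadratic form of $\tilde T$ is a multiple of that of the positive definite matrix $dD/dt$.
By continuity, this remains true at every point where $N$ has rank $k$.

Choose distinct binary indices $i,j,l$ with $T_{ij}\ne0$, and a sign $\sigma$.
Take $\mathbf{g}_l=\mathbf{g}_i$ and $\mathbf{g}_j=\sigma\mathbf{g}_i$.
As $k\le n-2$, the other rows can be chosen so that $N$ has rank $k$.
The vectors $\mathbf{e}_i-\sigma\mathbf{e}_j$ and $\mathbf{e}_i-\mathbf{e}_l$ lie in $\ker N^\top$, and the ratios of the two quadratic forms at them are $-\sigma T_{ij}$ and $-T_{il}$.
Hence $\sigma T_{ij}=T_{il}$ for both signs $\sigma$, which contradicts $T_{ij}\ne0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Lemma~\ref{lem:same} and Proposition~\ref{prop}(iv), the distribution determines $\bm\mu$, $\Sigma_x$, $WG^\top$, the numbers $b_j+\frac12\|\mathbf{g}_j\|^2$, the principal minors of $L$, and the off-diagonal part of $GG^\top$.

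(a) The singular positive semidefinite matrices $GG^\top$ and $G'G'^\top$ differ by a multiple of $I$, so they are equal.
Then $G'=GO$ with $O$ orthogonal.
Since $G$ has full column rank, $W'G'^\top=WG^\top$ gives $W'=WO$.
The values of $\Psi$ and $\mathbf{b}$ follow.

(b) Put $A=[W;G]$.
The off-diagonal part of $AA^\top$ is determined.
Bekker and ten Berge~\cite{BtB} proved that, under the stated inequalities, for almost all pairs $(A,\Phi)$ with $\Phi$ positive diagonal, $AA^\top+\Phi$ has only one decomposition into a positive semidefinite matrix of rank at most $k$ and a positive diagonal matrix.
If $A'A'^\top-AA^\top$ is diagonal and nonzero, this uniqueness fails at $(A,\Phi)$ for all $\Phi$ with sufficiently large diagonal entries.
By Fubini's theorem, such $A$ form a null set.
Outside it, $AA^\top$ is determined, and so are $\Psi$ and $\mathbf{b}$.
\end{proof}

\end{document}
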